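# Parametric Order Constraints in Multinomial Processing Tree Models: A Short Proof of the Closure Result of Klauer, Singmann, and Kellen (2015)

Claude

*Autonomous unpublished manuscript*

## Abstract

Klauer, Singmann, and Kellen (2015) showed that a linear order on the link probabilities at a node of a multinomial processing tree (MPT) model can be absorbed into an equivalent model without order constraints. This note obtains both halves of their result from one observation: Each weight of the replacement tree controls one gap between neighboring outcome probabilities. The argument is a streamlined form of a classical one, and it also covers orders on subsets and several disjoint orders. Their longest proof, which concerns a partial order on three outcomes, is replaced by one use of the intermediate value theorem. Finally, a three-parameter representation that they conjectured to be impossible is constructed.

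KEYWORDS: Multinomial processing tree models, order constraints, mixtures of uniform distributions, reparameterization

---

A multinomial processing tree (MPT) model explains categorical responses by a sequence of latent steps. Probabilities are multiplied along each branch of a tree and added over the branches that end in the same response (Hu & Batchelder, 1994). Two such models are called statistically equivalent when they generate the same set of response distributions.

Psychological hypotheses often rank some of a model's parameters. In the two-high-threshold model (2HTM) for confidence ratings, for instance, a participant who guesses "old" reports low, medium, or high confidence with probabilities $o_l$, $o_m$, and $o_h$. If guesses tend to be made with little confidence, then $o_l\ge o_m\ge o_h$.

Knapp and Batchelder (2004) removed linear orders on functionally independent parameters by reparameterization. Klauer, Singmann, and Kellen (2015; henceforth KSK) did the same for parameters that sum to one, as in the example. Their result rests on the fact that the non-increasing distributions are exactly the mixtures of uniform distributions on initial segments. This is a discrete form of Khintchine's theorem (Steutel, 1988; see Jones, 2022). Both the mixture and the formula for its weights appear in Jankowski and Wellner (2009, Equations 1.1 and 1.2). A folklore proof cuts the bar chart of the distribution into horizontal layers.

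KSK prove the two directions separately. For one, they check the order in each mixture component. For the other, they propose weights and appeal to two summation identities, which are left to the reader. Here, we compare neighboring outcomes in the tree and read off both directions, so that neither sum has to be evaluated. The gain is modest. The weights are the classical ones, and we do not claim that the argument is essentially simpler than the folklore picture. The larger savings come in the extensions.

The next section gives the proof. We then turn to other orders, return to the 2HTM, and compare the arguments. References to KSK's theorems, tables, and figures follow the arXiv version of their paper.

## Order Constraints on Multinomial Probabilities

Take a node whose $k$ links carry probabilities $\eta_1,\ldots,\eta_k$ and lead to $A_1,\ldots,A_k$, which may be response categories or further subtrees. KSK's *replacement tree* (their Figure 2) has two stages. It first follows link $j$ with probability $\lambda_j$, $j=1,\ldots,k$. It then selects one of $A_1,\ldots,A_j$, each with probability $1/j$. Let $p_i$ be the resulting probability of $A_i$.

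The main result consists of two statements, to which we add uniqueness of the weights.

**Theorem 1:** If the $\lambda_j$ are non-negative and sum to one, then $p_1\ge p_2\ge\cdots\ge p_k$.

**Theorem 2:** If $\eta_1\ge\cdots\ge\eta_k\ge0$ and $\sum_i\eta_i=1$, then exactly one choice of non-negative $\lambda_j$ with sum one gives $p_i=\eta_i$ for all $i$.

**Proof of Theorems 1 and 2.** Put $p_{k+1}=\eta_{k+1}=0$. Link $j$ shares its weight equally among $A_1,\ldots,A_j$. Thus the $p_i$ have the same total as the $\lambda_j$, and link $j$ is the only link that contributes differently to $p_j$ and $p_{j+1}$:

$$p_j-p_{j+1}=\lambda_j/j,\qquad j=1,\ldots,k. \tag{1}$$

Both facts hold whether or not the weights sum to one. Theorem 1 is immediate from Equation 1.

Two sequences ending in zero are equal precisely when they have the same gaps. Hence $p=\eta$ precisely when $\lambda_j=j(\eta_j-\eta_{j+1})$ for all $j$. These weights are non-negative, and their total is that of $p=\eta$, namely one. ∎

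Now substitute the replacement tree for every occurrence of the constrained node, always with the same $\lambda_j$, and attach to each copy of $A_i$ whatever followed $A_i$ before. The response probabilities depend on the node only through the probabilities of passing to $A_1,\ldots,A_k$. By the two theorems, these range over the same set before and after the substitution. The new model has no order constraint on its weights and is statistically equivalent to the old one. This is KSK's closure result.

### Extensions

**Orders on subsets and several disjoint orders.** KSK reach these cases through an auxiliary tree (their Figure 3). The proof above handles them directly, along with every order in which no outcome lies immediately above two others.

After renumbering the outcomes, such an order can be written as

$$\eta_j\ge\eta_{s(j)},\qquad j=1,\ldots,k, \tag{2}$$

where $j<s(j)\le k+1$ and $\eta_{k+1}=0$. An outcome with nothing below it has $s(j)=k+1$. Let $U_j$ be the set of all $i$ for which $j$ occurs in the sequence $i,s(i),s(s(i)),\ldots$. In the replacement tree, let link $j$ now share its weight equally among the outcomes in $U_j$.

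**Theorem 3:** The map $\lambda\mapsto p$ is a bijection from all probability vectors of length $k$ onto those that satisfy Equation 2.

**Proof of Theorem 3.** For $m\ne j$, the set $U_m$ contains both or neither of $j$ and $s(j)$, whereas $U_j$ contains $j$ but not $s(j)$. Therefore, with $p_{k+1}=0$,

$$p_j-p_{s(j)}=\lambda_j/|U_j|.$$

So $p$ satisfies Equation 2 whenever the weights are non-negative. These gaps determine $p_k,p_{k-1},\ldots,p_1$ in turn. Hence, for a distribution $\eta$ satisfying Equation 2, $p=\eta$ precisely when $\lambda_j=|U_j|(\eta_j-\eta_{s(j)})$ for all $j$. As before, these weights are non-negative and have the same total as $\eta$. ∎

The geometric content of Theorem 3 is known: Orders that are forests have simplicial cones (Boussicault, Féray, Lascoux, & Reiner, 2012).

**General partial orders.** Call a non-empty set of outcomes an *upper set* if, with each outcome, it contains all outcomes ranked above it. Uniform distributions on upper sets obey the order, and so do their mixtures.

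Conversely, let $\eta$ obey the order. List the outcomes by decreasing probability, breaking ties consistently with the order. Every initial segment of the list is an upper set, so Theorem 2 expresses $\eta$ as such a mixture. A tree with one link per upper set therefore represents any partial order, although it may have more parameters than necessary. This sorting argument is the one behind Stanley's (1986) triangulation of the order polytope.

**A partial order with $k=3$.** For $\eta_1\ge\eta_2$ and $\eta_1\ge\eta_3$, KSK found a representation with only two parameters. Let $u_S$ denote the uniform distribution on a set $S$ of outcomes.

**Theorem 4 (KSK, Appendix):** Every distribution $\eta$ on three outcomes with $\eta_1\ge\eta_2$ and $\eta_1\ge\eta_3$ equals

$$p=(1-\theta_1)(1-\theta_2)\,u_{1}+\theta_1(1-\theta_2)\,u_{12}+(1-\theta_1)\theta_2\,u_{13}+\theta_1\theta_2\,u_{123}$$

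for some $\theta_1,\theta_2\in[0,1]$.

KSK solve a quadratic equation, check its discriminant, and bound a root on both sides. The Appendix gives a proof without these steps.

**A partial order with $k=4$.** In KSK's pattern VII, each of the outcomes $A$ and $B$ is at least as probable as each of $C$ and $D$. In the note to their Table 2, they conjectured that three parameters cannot exhaust these distributions. The following mixture of their five vertices does so.

**Theorem 5:** As $\theta$ ranges over $[0,1]^3$, the distribution

$$
\begin{aligned}
p={}&(1-\theta_2)\theta_3\,u_A+\theta_1(1-\theta_3)\,u_B+(1-\theta_1)\theta_2\,u_{ABCD}\\
&+(1-\theta_1)(1-\theta_2)(1-\theta_3)\,u_{ABC}+\theta_1\theta_2\theta_3\,u_{ABD}
\end{aligned}
$$

ranges over exactly the distributions with $\min(\eta_A,\eta_B)\ge\max(\eta_C,\eta_D)$.

The five weights come from three independent binary steps with success probabilities $\theta_1,\theta_2,\theta_3$. In the order shown, they are the probabilities of the patterns $(*,0,1)$, $(1,*,0)$, $(0,1,*)$, $(0,0,0)$, and $(1,1,1)$, where $*$ stands for either result. These patterns partition the eight possible results. The weights thus sum to one and define an MPT model. The proof is in the Appendix.

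### Application: Confidence Ratings in the 2HTM

For the constraint $o_l\ge o_m\ge o_h$, Equation 1 gives

$$\lambda_1=o_l-o_m,\qquad \lambda_2=2(o_m-o_h),\qquad \lambda_3=3o_h .$$

For example, rating probabilities $(.5,.3,.2)$ correspond to weights $(.2,.2,.6)$. Each weight is a multiple of the slack in one inequality. Setting $\lambda_1=0$ therefore tests $o_l=o_m$, and setting $\lambda_2=0$ tests $o_m=o_h$.

## Discussion

The proof of Theorems 1 and 2 uses only that the replacement tree conserves total weight and that one link accounts for each gap. The first fact takes the place of KSK's summation of the weights. The second takes the place of their inspection of the components and their reconstruction of $\eta$, and it also yields uniqueness. Equation 1 is the known formula for the weights, read in the opposite direction. What changes is that it is observed in the tree rather than proposed and then verified.

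The same observation removes the auxiliary tree for orders on subsets. Following a single gap also removes the quadratic equation from the proof of Theorem 4. Theorem 5 is, to our knowledge, new. It shows that three parameters suffice for pattern VII, which is the dimension of the constrained set. We have not addressed whether these parameters are uniquely determined by the distribution.

## Appendix

**Proof of Theorem 4.** By symmetry, assume $\eta_3\ge\eta_2$. Put $\delta=2(\eta_3-\eta_2)$, which lies in $[0,1]$ because $\eta_3\le 1/2$. As in KSK's proof, we start from the gap $p_3-p_2=(\theta_2-\theta_1)/2$.

Along the segment from $\theta=(0,\delta)$ to $\theta=(1-\delta,1)$, this gap equals $\eta_3-\eta_2$. Since $p$ and $\eta$ both sum to one, on this segment

$$p=\eta+t\,(-2,1,1),\qquad t=p_2-\eta_2 .$$

At the first endpoint, $p_2=0$, so $t\le0$. At the second, $p_1=p_3$, so $3t=\eta_1-\eta_3\ge0$. By continuity, $t=0$ somewhere on the segment, and there $p=\eta$. ∎

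**Proof of Theorem 5.** We use the Poincaré–Miranda theorem (see Vrahatis, 1989): If $f:[0,1]^n\to\mathbb R^n$ is continuous, and for each $i$ one has $f_i\le0$ on the face $\theta_i=0$ and $f_i\ge0$ on the face $\theta_i=1$, then $f$ has a zero.

All five components obey the order, so $p$ does too. For the converse, first take a distribution $\eta=(a,b,c,d)$ with $\min(a,b)>\max(c,d)$ and $c,d>0$. On each face of the cube, two weights vanish and the remaining three components share one equality:

| | $\theta_i=0$ | $\theta_i=1$ |
|---|---|---|
| $i=1$ | $p_B=p_C$ | $p_C=0$ |
| $i=2$ | $p_D=0$ | $p_A=p_D$ |
| $i=3$ | $p_A=p_C$ | $p_B=p_D$ |

The table and the order constraints on $p$ show that the functions

$$f_1=c\,p_B-b\,p_C,\qquad f_2=a\,p_D-d\,p_A,\qquad f_3=(b-d)(p_A-p_C)-(a-c)(p_B-p_D)$$

have the required signs. They therefore vanish together at some $\theta$.

At this point, $f_1=f_2=0$ gives $(p_A,p_D)=x\,(a,d)$ and $(p_B,p_C)=y\,(b,c)$ for some numbers $x$ and $y$. Substitution yields $f_3=(x-y)(ab-cd)$. Since $ab>cd$, it follows that $x=y$. Thus $p$ is a multiple of $\eta$, and as both sum to one, $p=\eta$.

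Finally, any admissible $\eta$ is the limit, as $\varepsilon\downarrow0$, of the distributions $(1-\varepsilon)\eta+\varepsilon\,(\tfrac13,\tfrac13,\tfrac16,\tfrac16)$, which satisfy the strict inequalities. The image of the cube is compact, so it contains $\eta$ as well. ∎
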